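# Maximal monotonicity of bifunctions without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone bifunction on a closed convex subset of a reflexive Banach space is known to be maximal monotone if it is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. We show that convexity can be replaced by a three-point inequality. Under the remaining assumptions, this inequality is necessary and sufficient for the maximality of all restrictions to closed convex subsets. The result follows from a criterion in reflexive spaces that requires neither monotonicity of the bifunction, nor convexity, nor weak semicontinuity. In particular, if a bifunction on a closed convex subset of such a space is norm upper semicontinuous in the first variable and maximal monotone on every triangle, then it is maximal monotone.

**Keywords:** Monotone bifunction; Maximal monotone operator; Diagonal convexity; Equilibrium problem

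**AMS Subject Classification:** 47H05; 49J40; 49J53

## 1 Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$. A *bifunction* on $C$ is a function $F:C\times C\to\mathbb R$ that vanishes on the diagonal. It is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$. Put
$$A^F(x)=\{x^*\in X^*:\ \forall y\in C,\ F(x,y)\ge\langle x^*,y-x\rangle\}$$
for $x\in C$, and $A^F(x)=\emptyset$ otherwise. The zeros of $A^F$ are the solutions of the equilibrium problem of Blum and Oettli [1]. We say that $F$ is *maximal monotone* if the operator $A^F$ is, and we use this term even when $F$ itself is not monotone.

Hadjisavvas and Khatibzadeh [2, Proposition 3.1] proved that a monotone $F$ is maximal monotone if $X$ is reflexive, $C$ is closed, each $F(\cdot,y)$ is upper hemicontinuous, and each $F(x,\cdot)$ is convex and l.s.c.; see also [3]. Iusem [4] and Iusem and Svaiter [5] treated concave-convex bifunctions. Boţ and Grad [6, Theorem 9] replaced reflexivity by a relative interior condition on $C$, and Alizadeh and Hadjisavvas [7] considered bifunctions with extended real values. These results rely on the convexity of $F(x,\cdot)$, which is not necessary for maximality [2, Example 3.4]. The criteria in [2, Proposition 3.5] and [6, Theorem 14] avoid it by assuming $D(A^F)=X$. Those in [8] are necessary and sufficient, but they are expressed through the solvability of perturbed equilibrium problems.

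The purpose of this paper is to remove the convexity assumption. In the usual proof, convexity serves two ends: it gives solutions in finite dimensions, and it makes $F(x,\cdot)$ weakly l.s.c., so that one can pass to a weak limit. For the first, the diagonal convexity of Zhou and Chen [9] is a known substitute. It does not give the second, and passing to closed convex hulls does not help (Example 4.6). We therefore construct approximate solutions that converge *in norm*.

Section 2 introduces our two assumptions: diagonal convexity, and monotonicity of certain slopes along segments. Section 3 contains the construction. In Section 4 we deduce a maximality criterion in reflexive spaces (Theorem 4.1). It implies that convexity in [2, Proposition 3.1] can be replaced by the inequality
$$\lambda_1F(x,x_1)+\lambda_2F(x,x_2)+\lambda_3F(x,x_3)\ge0$$
for all convex combinations $x=\lambda_1x_1+\lambda_2x_2+\lambda_3x_3$. We then prove a converse for closed $C$ (Theorem 4.4). Under the other assumptions of that proposition, or under upper semicontinuity of $F(\cdot,y)$ alone, our conditions hold exactly when all restrictions of $F$ to closed convex sets are maximal monotone. Section 5 removes convexity from the theorem of Boţ and Grad as well.

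We write $B$ for the closed unit ball and $F_K$ for the restriction of $F$ to $K\times K$. A *triangle* is the convex hull of at most three points. Upper hemicontinuous means u.s.c. on line segments. Topological notions refer to the norm unless stated otherwise, and coefficients of convex combinations are positive.

A reflexive space is always given a smooth, locally uniformly convex norm, which is possible by Troyanski's theorem [10]. Its duality map $\mathcal J$ is then the Gâteaux derivative of $\frac12\|\cdot\|^2$. We use the following standard facts [10, 11].

- In such a space, a monotone operator $T$ is maximal if and only if $T+\mathcal J$ is onto. In that case $\overline{D(T)}$ is convex, and $T$ is onto if $D(T)$ is bounded.
- In finite dimensions, the domain of a maximal monotone operator contains the relative interior of its closure.
- If $C$ lies in a closed subspace $Y$ of a Banach space $X$, then $A^F$ is maximal monotone in $X$ if and only if the corresponding operator in $Y$ is. Indeed, the values of $A^F$ are invariant under addition of $Y^\perp$, so a pair monotonically related to its nonempty graph has its first component in $Y$.

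## 2 Diagonally convex bifunctions

In this section $X$ is any Banach space.

**Definition 2.1** A bifunction $F$ is *diagonally convex* if
$$\sum_{i=1}^n\lambda_iF(x,x_i)\ge0\tag{1}$$
for every convex combination $x=\sum_{i=1}^n\lambda_ix_i$ of points of $C$. It satisfies the *three-point inequality* if (1) holds whenever $n\le3$.

The first notion is the 0-diagonal convexity of [9]. It holds if every $F(x,\cdot)$ is convex.

For $x\in\overline C$ and $y\in C$, let
$$\overline F(x,y)=\inf_{\delta>0}\ \sup\{F(x',y):x'\in C,\ \|x'-x\|<\delta\}.$$
Thus $\overline F(\cdot,y)$ is the u.s.c. envelope of $F(\cdot,y)$, and $\overline F\ge F$ on $C\times C$. For $x,y\in C$ define the slope
$$F^\circ(x,y)=\inf_{0<t\le1}\frac{\overline F(x,x+t(y-x))}{t}\in[-\infty,+\infty].$$
Our substitute for monotonicity and lower semicontinuity is
$$\forall x,y\in C,\qquad F^\circ(x,y)\le-F^\circ(y,x).\tag{2}$$
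Taking $x=y$ in (2) gives $\overline F(x,x)=0$. Condition (2) does not make $F$ monotone, as $F(x,y)=\|y-x\|^2$ shows. For monotone bifunctions we shall verify it through the condition
$$\forall x,y\in C,\qquad\overline F(x,y)+F(y,x)\le0.\tag{3}$$

**Proposition 2.2** *A monotone bifunction satisfies (3) if it is l.s.c. in the second variable or u.s.c. in the first. Condition (3) is preserved by finite sums. Together with the three-point inequality, it implies (2).*

*Proof* In the l.s.c. case, take the upper limit as $x'\to x$ in $F(x',y)\le-F(y,x')$. In the u.s.c. case, $\overline F=F$ on $C\times C$. The assertion on sums follows from the subadditivity of upper limits. Finally, for $m=(x+y)/2$, condition (3) gives
$$F^\circ(x,y)\le2\overline F(x,m)\le-2F(m,x),\qquad F^\circ(y,x)\le-2F(m,y).$$
Since $F(m,x)+F(m,y)\ge0$ by (1), we get (2). □

**Lemma 2.3** *Assume (2), and assume (1) for combinations of $n$ points. Let $x=\sum_{i=1}^n\lambda_ix_i$ be such a combination. Let $b_i\in\mathbb R$ be such that, for each $i$, at least one of the inequalities*
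$$F(x,x_i)\le b_i,\qquad F^\circ(x,x_i)\le b_i,\qquad F^\circ(x_i,x)\ge-b_i$$
*holds. Then $\sum_i\lambda_ib_i\ge0$.*

*Proof* By (2), the third inequality implies the second. Hence, given $\eta>0$, there are $t_i\in(0,1]$ such that the points $w_i=x+t_i(x_i-x)$ satisfy $F(x,w_i)\le t_i(b_i+\eta)$. Now $x$ is a convex combination of the $w_i$ with coefficients proportional to $\lambda_i/t_i$. So (1) yields $\sum_i\lambda_i(b_i+\eta)\ge0$. □

**Proposition 2.4** *Assume (2) and the three-point inequality. If $F(\cdot,y)$ is upper hemicontinuous for all $y\in C$, then $F$ is diagonally convex.*

*Proof* Fix $x\in C$. On the convex cone generated by $C-x$, set
$$d(v)=\inf\{F(x,x+sv)/s:\ s>0,\ x+sv\in C\}\in[-\infty,+\infty).$$
Then $d(0)=0$. We show that $d$ is subadditive.

Let $y_j=x+s_jv_j\in C$ with $s_j>0$, $j=1,2$, and put $s=(1/s_1+1/s_2)^{-1}$. For $0<t<1$, the point $z_t=x+ts(v_1+v_2)$ is the convex combination of $x,y_1,y_2$ with coefficients $1-t$, $ts/s_1$, $ts/s_2$. The definition of $d$ and Lemma 2.3 at $z_t$ give
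$$d(v_1+v_2)\le\frac{F^\circ(x,z_t)}{ts}\le\frac1{1-t}\left(\frac{F(z_t,y_1)}{s_1}+\frac{F(z_t,y_2)}{s_2}\right).$$
Letting $t\downarrow0$ and then taking infima over $s_1,s_2$, we obtain $d(v_1+v_2)\le d(v_1)+d(v_2)$. Consequently, for any convex combination $x=\sum_i\lambda_ix_i$,
$$0=d(0)\le\sum_id(\lambda_i(x_i-x))\le\sum_i\lambda_iF(x,x_i).\qquad\square$$

We shall work with the following extension of $A^F$:
$$T^F(x)=\{x^*\in X^*:\ \forall y\in C,\ \overline F(x,y)\ge\langle x^*,y-x\rangle\}\quad(x\in C),$$
with $T^F(x)=\emptyset$ for $x\notin C$. Given a continuous convex function $g:X\to\mathbb R$ and $y\in C$, consider the closed set
$$S_g(y)=\{x\in\overline C:\ \overline F(x,y)\ge g(x)-g(y)\}.$$
For $x,y\in C$, convexity of $g$ shows that
$$x\in S_g(w)\ \text{ for all }w\in[x,y]\quad\Longrightarrow\quad F^\circ(x,y)\ge g(x)-g(y).\tag{4}$$
The next result is a version of Minty's linearization argument.

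**Proposition 2.5** *Assume (2) and the three-point inequality.*

1) *The operator $T^F$ is monotone.*

2) *If $g$ is continuous, convex and Gâteaux differentiable, and $x\in C\cap\bigcap_{y\in C}S_g(y)$, then $-\nabla g(x)\in T^F(x)$.*

3) *If $F(\cdot,y)$ is upper hemicontinuous for all $y\in C$, then $T^F=A^F$.*

*Proof* If $x^*\in T^F(x)$, then $F^\circ(x,y)\ge\langle x^*,y-x\rangle$ for all $y\in C$. Hence 1) follows from (2).

Let $g,x$ be as in 2), let $y\in C$, and put $x_t=x+t(y-x)$ for $0<t<1$. By (4), $F^\circ(x,x_t)\ge g(x)-g(x_t)$. Lemma 2.3 at $x_t$ gives
$$tF(x_t,y)+(1-t)(g(x_t)-g(x))\ge0.$$
Therefore $\liminf_{t\downarrow0}F(x_t,y)\ge\langle-\nabla g(x),y-x\rangle$, which proves 2). Under upper hemicontinuity, the same inequality shows that $-\nabla g(x)\in A^F(x)$. Applying this to $g=-x^*$, where $x^*\in T^F(x)$, proves 3). □

## 3 A regularized equilibrium problem

To allow domains that are not closed, we consider the condition
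$$\forall x\in\overline C\setminus C,\ \forall y\in C,\qquad\overline F(x,y)=-\infty.\tag{5}$$
It is void when $C$ is closed. It also holds if $F$ is monotone and each $F(y,\cdot)$, extended by $+\infty$, is l.s.c. on $X$. Under (5), every $S_g(y)$ is contained in $C$.

Throughout this section, $X$ is separable and reflexive, $0\in C$, and $F$ is diagonally convex and satisfies (2) and (5). Choose a dense sequence $(d_k)$ in $X$ and put
$$h(x)=\sum_{k\ge1}c_k\|x-d_k\|^2,\qquad c_k=2^{-k}(1+\|d_k\|)^{-2}.$$
Series of this kind come from renorming theory; compare [12]. The function $h$ is strictly convex, Gâteaux differentiable and Lipschitz on bounded sets, and $h(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

Fix $z^*\in X^*$, and let $g=h-z^*$ and $S=S_g$. We shall prove that the sets $S(y)$, $y\in C$, have a common point. The difficulty is that they need not be weakly closed.

**Lemma 3.1** *For each compact convex set $K\subseteq X$ containing $0$, there is exactly one point $x(K)\in K$ that belongs to $S(y)$ for all $y\in K\cap C$.*

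*Proof* Let $x=\sum_i\lambda_iy_i$ be a convex combination of points of $K\cap C$. By (1) and the convexity of $g$,
$$\sum_i\lambda_i\big(F(x,y_i)+g(y_i)-g(x)\big)\ge0,$$
so $x\in S(y_i)$ for some $i$. Thus the convex hull of any points $y_1,\dots,y_n\in K\cap C$ is covered by the compact sets $K\cap S(y_i)$. By Fan's KKM lemma [13], the sets $K\cap S(y)$, $y\in K\cap C$, have a common point.

Let $x,x'$ be two such points, with midpoint $m$. By (4) and Lemma 2.3 at $m$, we have $2g(m)\ge g(x)+g(x')$. Strict convexity gives $x=x'$. □

**Lemma 3.2** *There are constants $M,R$ with the following properties. Let $K_1,\dots,K_m$ be compact convex sets containing $0$, and put $x_i=x(K_i)$. Then $\|x_i\|\le R$. Moreover, if $\bar x=\sum_i\lambda_ix_i$ is a convex combination, $0<\tau\le\frac12$, and $p=(1-\tau)\bar x$ belongs to every $K_i$, then*
$$\sum_i\lambda_ig(x_i)-g(\bar x)\le M\tau.\tag{6}$$

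*Proof* Since $\overline F(0,0)=0$, there is $\delta\in(0,\frac12]$ such that $F(q,0)\le1$ for all $q\in C\cap\delta B$. Given $\bar x,\tau,p$ as in the statement, put $\sigma=\delta/(1+\|\bar x\|)$ and $q=\sigma p$. Then $q\in C\cap\delta B$. Lemma 2.3, applied to $q=(1-\sigma)0+\sigma p$, shows that $F^\circ(q,p)\ge-1/\sigma$.

Next, $F^\circ(x_i,p)\ge g(x_i)-g(p)$ by (4), and
$$p=\frac{\bar x+\kappa q}{1+\kappa},\qquad\text{where }\kappa=\frac{\tau}{(1-\tau)(1-\sigma)}\le4\tau.$$
Lemma 2.3 at $p$, with the points $x_1,\dots,x_m,q$, now gives
$$\sum_i\lambda_ig(x_i)-g(p)\le\frac\kappa\sigma\le\frac{4\tau}\delta(1+\|\bar x\|).\tag{7}$$

Apply (7) to a single point $x=x(K)$, with $\tau=\frac12$. Since $2g(x/2)\le g(x)+g(0)$, we get $g(x)-g(0)\le4(1+\|x\|)/\delta$. The growth of $g$ provides the bound $R$. Then (6) follows from (7), because $g$ is Lipschitz on $RB$ and $\|p-\bar x\|\le R\tau$. □

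We now specify how the sets $K$ will grow. Let $\mathcal P$ be the family of all polytopes $P$ with $0\in P\subseteq C$. It is directed by inclusion. Fix an ultrafilter $\mathcal U$ on $\mathcal P$ that contains all sets $\{P:P\supseteq P_0\}$, $P_0\in\mathcal P$.

A *rule* assigns a set $U(s)\in\mathcal U$ to each finite sequence $s$ in $\mathcal P$, including the empty one. A sequence $\alpha=(P_1,P_2,\dots)$ *obeys* the rule if $P_{k+1}\in U(P_1,\dots,P_k)$ for all $k\ge0$. A set $\mathcal A\subseteq\mathcal P^{\mathbb N}$ is *large* if there is a rule such that $\mathcal A$ contains all sequences obeying it. We denote concatenation by $(s,\alpha)$ and put $\mathcal A_s=\{\alpha:(s,\alpha)\in\mathcal A\}$.

For $\alpha=(P_k)$ and $m\ge1$, let $N_m(\alpha)$ be the set of all $(Q_k)\in\mathcal P^{\mathbb N}$ with $Q_k=P_k$ for $k\le m$ and $Q_k\supseteq P_k$ for $k>m$. Call $\mathcal A$ *open* if for every $\alpha\in\mathcal A$ there is $m$ with $N_m(\alpha)\subseteq\mathcal A$.

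The following lemma is an ultrafilter form of the Ramsey theorem for open sets, in the manner of Galvin and Prikry [14] and Louveau [15]. We give the short argument in our setting.

**Lemma 3.3**

1) *A finite intersection of large sets is large and nonempty.*

2) *If $\{P:\mathcal A_P\text{ is large}\}\in\mathcal U$, then $\mathcal A$ is large.*

3) *If finitely many open sets cover $\mathcal P^{\mathbb N}$, then one of them is large.*

*Proof* For 1), intersect the rules, and note that every rule is obeyed by some sequence. For 2), use the given member of $\mathcal U$ at the first step, and after a choice of $P$ follow a rule for $\mathcal A_P$.

In view of 1), to prove 3) it suffices to show that an open set $\mathcal A$ which is not large has a large complement. Call $s$ *bad* if $\mathcal A_s$ is not large. The empty sequence is bad. If $s$ is bad, then $U(s)=\{P:(s,P)\text{ is bad}\}$ belongs to $\mathcal U$, by 2) and because $\mathcal U$ is an ultrafilter. Put $U(s)=\mathcal P$ for all other $s$.

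Let $\alpha=(P_k)$ obey this rule. All its initial segments are bad. If $\alpha\in\mathcal A$, then $N_m(\alpha)\subseteq\mathcal A$ for some $m$. But then $\mathcal A_{(P_1,\dots,P_m)}$ contains every $(Q_k)$ with $Q_k\supseteq P_{m+k}$ for all $k$, so it is large. This contradiction shows that $\alpha\notin\mathcal A$. □

Put $\varepsilon_n=8^{-n}$. For $n\ge0$ and $\alpha=(P_k)$, define
$$K_n(\alpha)=\bigcap_{k\ge1}(P_k+\varepsilon_{n+k}B),\qquad\xi_n(\alpha)=x(K_n(\alpha)).$$
The set $K_n(\alpha)$ is closed, convex and totally bounded, and it contains $0$. So $\xi_n$ is well defined. Observe that
$$K_n(P,\alpha)=(P+\varepsilon_{n+1}B)\cap K_{n+1}(\alpha).\tag{8}$$

**Lemma 3.4** *If $V\subseteq X$ is open, then the sets $\{\alpha:\xi_n(\alpha)\in V\}$ and $\{\alpha:\xi_n(P,\alpha)\in V\}$, $P\in\mathcal P$, are open.*

*Proof* Sections of open sets are open, so we need only consider the first set. Suppose that $\alpha=(P_k)$ belongs to it, and that there are $\beta^m\in N_m(\alpha)$ with $x_m:=\xi_n(\beta^m)\notin V$ for all $m$.

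We have $x_m\in P_k+\varepsilon_{n+k}B$ whenever $m\ge k$. Hence $(x_m)$ is totally bounded, and a subsequence converges to some $x\in K_n(\alpha)\setminus V$. Since $K_n(\alpha)\subseteq K_n(\beta^m)$, each $x_m$ lies in the closed set $S(y)$ for every $y\in K_n(\alpha)\cap C$. So does $x$. Uniqueness in Lemma 3.1 gives $x=\xi_n(\alpha)\in V$, a contradiction. □

**Lemma 3.5** *For every $n\ge0$ there is $z_n\in\overline C$ such that the set*
$$\mathcal L_n=\{\alpha:\|\xi_n(\alpha)-z_n\|<4\varepsilon_{n+1}\}$$
*is large.*

*Proof* Write $\varepsilon=\varepsilon_{n+1}$. We first note that for each $P\in\mathcal P$ there is $a_P\in P$ such that
$$\mathcal A(P,\eta)=\{\alpha:\|\xi_n(P,\alpha)-a_P\|<\varepsilon+\eta\}\quad\text{is large for all }\eta>0.\tag{9}$$
Indeed, $\xi_n(P,\alpha)$ lies in $P+\varepsilon B$. This set is covered by finitely many open balls of radius $\varepsilon+1/j$ with centers in $P$. By Lemmas 3.3 and 3.4, the inverse image of one of these balls is large. Any cluster point of the corresponding centers, as $j\to\infty$, satisfies (9).

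Since $\|a_P\|\le R+\varepsilon$ and $X$ is reflexive, the family $(a_P)$ has a weak limit $z\in\overline C$ along $\mathcal U$. Fix $k$ and put $L=\lim_{\mathcal U}\|a_P-d_k\|$. We claim that
$$L\le\|z-d_k\|+2\varepsilon.\tag{10}$$

Let $0<\eta<\varepsilon/3$. The polytopes $P$ with $\operatorname{dist}(z,P)<\eta$ and $\|a_P-d_k\|>L-\eta$ form a member of $\mathcal U$. By Mazur's theorem, there are $Q_1,\dots,Q_m$ among them and convex coefficients $\lambda_i$ such that
$$\Big\|\sum_i\lambda_ia_{Q_i}-z\Big\|<\eta.$$
Choose a single sequence $\alpha\in\bigcap_i\mathcal A(Q_i,\eta)$. Put $x_i=\xi_n(Q_i,\alpha)$ and $\bar x=\sum_i\lambda_ix_i$. Then
$$\|\bar x-z\|<\varepsilon+2\eta,\qquad\|x_i-d_k\|>L-\varepsilon-2\eta,\tag{11}$$
and $\operatorname{dist}(\bar x,Q_i)<\varepsilon+3\eta$ for all $i$.

Let $\tau=3\eta/(\varepsilon+3\eta)$ and $p=(1-\tau)\bar x$. As $(1-\tau)Q_i\subseteq Q_i$, we have $p\in Q_i+\varepsilon B$. Also $p\in K_{n+1}(\alpha)$, since this convex set contains $0$ and all the $x_i$. By (8), $p\in K_n(Q_i,\alpha)$ for every $i$, so (6) applies.

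The linear part of $g$ does not contribute to the left side of (6), and every term of the series $h$ contributes a nonnegative amount. Keeping only the $k$th term, we obtain
$$\sum_i\lambda_i\|x_i-d_k\|^2\le\|\bar x-d_k\|^2+M\tau/c_k.$$
Insert (11) and let $\eta\downarrow0$, so that $\tau\to0$. This gives $\max\{L-\varepsilon,0\}\le\|z-d_k\|+\varepsilon$, which proves (10).

Since $(d_k)$ is dense, (10) implies $\lim_{\mathcal U}\|a_P-z\|\le2\varepsilon$. Take $z_n=z$. The polytopes $P$ with $\|a_P-z\|<5\varepsilon/2$ form a member of $\mathcal U$, and for each of them $(\mathcal L_n)_P\supseteq\mathcal A(P,\varepsilon/2)$. By Lemma 3.3, $\mathcal L_n$ is large. □

**Proposition 3.6** *Under the assumptions of this section, $(z_n)$ converges in norm to a point of $\bigcap_{y\in C}S(y)$.*

*Proof* Let $\alpha\in\mathcal L_{n+1}$, and let $P$ satisfy $\operatorname{dist}(z_{n+1},P)<\varepsilon_{n+1}/2$. Since $4\varepsilon_{n+2}=\varepsilon_{n+1}/2$, formula (8) shows that
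$$\xi_{n+1}(\alpha)\in K_n(P,\alpha)\subseteq K_{n+1}(\alpha).$$
Uniqueness in Lemma 3.1 gives $\xi_n(P,\alpha)=\xi_{n+1}(\alpha)$.

The polytopes $P$ just considered form a member of $\mathcal U$. Hence the set $\{\beta:\|\xi_n(\beta)-z_{n+1}\|<4\varepsilon_{n+2}\}$ is large, and so it meets $\mathcal L_n$. It follows that
$$\|z_n-z_{n+1}\|<4\varepsilon_{n+1}+4\varepsilon_{n+2}.$$
Thus $(z_n)$ converges to some $x$.

Let $y\in C$. The sequences $\alpha=(P_k)$ with $y\in P_k$ for all $k$ form a large set, so one of them lies in $\mathcal L_n$. For this sequence $y\in K_n(\alpha)$, and therefore $\xi_n(\alpha)\in S(y)$. Hence $\operatorname{dist}(z_n,S(y))<4\varepsilon_{n+1}$ for every $n$. As $S(y)$ is closed, $x\in S(y)$. □

## 4 Criteria for maximal monotonicity

In this section $X$ is reflexive, but not necessarily separable.

**Theorem 4.1** *Let $C$ be a nonempty convex subset of a reflexive Banach space, and let $F$ be a bifunction on $C$ satisfying (2). If $C$ is not closed, assume also (5).*

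1) *If $F$ is diagonally convex, then $T^F$ is maximal monotone.*

2) *If $F$ satisfies the three-point inequality and $F(\cdot,y)$ is upper hemicontinuous for all $y\in C$, then $F$ is maximal monotone.*

*Proof* Part 2) follows from part 1) and Propositions 2.4 and 2.5. To prove 1), we may translate $C$ so that $0\in C$. By Proposition 2.5, $T^F$ is monotone.

Suppose first that $X$ is separable. Propositions 3.6 and 2.5 show that $T^F+\nabla h$ is onto. Let $(u,u^*)$ be monotonically related to the graph of $T^F$. Choose $x$ with
$$u^*+\nabla h(u)-\nabla h(x)\in T^F(x).$$
Then $\langle\nabla h(x)-\nabla h(u),x-u\rangle\le0$. Strict convexity of $h$ gives $x=u$, and so $u^*\in T^F(u)$.

In the general case, fix $z^*\in X^*$ and now put $g=\frac12\|\cdot\|^2-z^*$. It is enough to show that $\bigcap_{y\in C}S_g(y)\ne\emptyset$, since Proposition 2.5 then places $z^*$ in the range of $T^F+\mathcal J$.

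Suppose that the intersection is empty. Then
$$\rho(x)=\sup_{y\in C}\min\{1,\operatorname{dist}(x,S_g(y))\}$$
is a strictly positive Lipschitz function on $X$. For each $x\in X$ choose $y(x)\in C$ with $\operatorname{dist}(x,S_g(y(x)))>\rho(x)/2$. Let $E$ be a countable set containing $0$ and closed under rational linear combinations and under the map $y(\cdot)$. Then $Y=\overline E$ is a separable reflexive subspace.

The restriction of $F$ to $C\cap Y$ is diagonally convex. It satisfies (2) and (5), because restriction can only decrease the envelope. By the separable case, its operator $T^{F_{C\cap Y}}$ is maximal monotone in $Y$. Hence there is $x\in C\cap Y$ with $-\nabla g(x)|_Y\in T^{F_{C\cap Y}}(x)$. By convexity of $g$, we get $x\in S_g(y)$ for all $y\in C\cap Y$. Consequently,
$$\forall e\in E,\qquad\rho(e)/2<\operatorname{dist}(e,S_g(y(e)))\le\|e-x\|.$$
Letting $e\to x$ yields $\rho(x)\le0$, a contradiction. □

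**Corollary 4.2** *Let $X$ be reflexive and $C$ closed and convex. Assume that $F$ is monotone, upper hemicontinuous in the first variable and l.s.c. in the second. If $F$ satisfies the three-point inequality, then $F$ is maximal monotone. If moreover $C$ is bounded, there is $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Both conclusions persist when lower semicontinuity is replaced by (3).*

*Proof* Apply Proposition 2.2 and Theorem 4.1. For bounded $C$, the operator $A^F$ is onto, so it has a zero. □

This contains [2, Proposition 3.1]. Since (3) is preserved by sums, it also contains [2, Proposition 3.2], with neither the convexity nor the growth condition imposed there: the three-point inequality for the sum is enough.

Hemicontinuity can be replaced by an exact condition. Following [2], a monotone $F$ is *BO-maximal monotone* if $x^*\in A^F(x)$ whenever $x\in C$ and $F(y,x)\le\langle x^*,x-y\rangle$ for all $y\in C$. For convex l.s.c. $F(x,\cdot)$, the next result is due to [3].

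**Corollary 4.3** *Let $X$ be reflexive and $C$ closed and convex. A diagonally convex bifunction satisfying (3) is maximal monotone if and only if it is BO-maximal monotone.*

*Proof* Condition (3) makes $F$ monotone. A pair $(x,x^*)$ as in the preceding definition is monotonically related to $A^F$, so maximality implies BO-maximality. Conversely, by (3), every pair in the graph of $T^F$ is such a pair. Thus BO-maximality gives $T^F=A^F$, and Theorem 4.1 applies. □

We next show that our conditions are the exact ones for two large classes of bifunctions. No monotonicity or convexity is assumed in the first class.

**Theorem 4.4** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space. Assume one of the following:*

(i) *$F(\cdot,y)$ is u.s.c. for all $y\in C$;*

(ii) *$F(\cdot,y)$ is upper hemicontinuous for all $y\in C$, and (3) holds.*

*Then the following statements are equivalent:*

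(a) *$F_K$ is maximal monotone for every nonempty closed convex $K\subseteq C$;*

(b) *$F_K$ is maximal monotone for every triangle $K\subseteq C$;*

(c) *$F$ satisfies the three-point inequality and (2).*

*In case (ii), condition (2) may be omitted from (c). If $F$ is monotone and (i) holds, then $F$ itself is maximal monotone if and only if it satisfies the three-point inequality.*

*Proof* The conditions in (c) and upper hemicontinuity pass to restrictions. So (c) implies (a) by Theorem 4.1. Clearly (a) implies (b).

Assume (b), and let $K$ be a triangle. We may work in the finite-dimensional span of $K$. For $x\in K$ and $\mu>0$, maximality provides $x_\mu\in K$ with
$$x_\mu^*:=\mu^{-1}\mathcal J(x-x_\mu)\in A^{F_K}(x_\mu).$$
In particular,
$$\|x-x_\mu\|^2=\mu\langle x_\mu^*,x-x_\mu\rangle\le\mu F(x_\mu,x).\tag{12}$$
In both cases (i) and (ii), $\overline F(\cdot,x)$ is finite and u.s.c., so it is bounded above on $K$. Thus $x_\mu\to x$ as $\mu\downarrow0$. The domain of $A^{F_K}$ is therefore dense in $K$, and so it contains the relative interior of $K$.

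Now let $x=\sum_{i=1}^n\lambda_ix_i$ with $n\le3$, and take $K=\operatorname{co}\{x_1,\dots,x_n\}$. The point $x$ is relatively interior to $K$, so there is $x^*\in A^{F_K}(x)$. Averaging the inequalities $F(x,x_i)\ge\langle x^*,x_i-x\rangle$ gives the three-point inequality.

In case (ii), condition (2) follows from Proposition 2.2. In case (i) we have $\overline F=F$, so $F^\circ<+\infty$ and $F^\circ(x,x)=0$. Let $x\ne y$, and let $a\le F^\circ(x,y)$ and $b\le F^\circ(y,x)$ be real numbers. Choose $x^*,y^*$ with $\langle x^*,y-x\rangle=a$ and $\langle y^*,x-y\rangle=b$. For $K=[x,y]$ we have $x^*\in A^{F_K}(x)$ and $y^*\in A^{F_K}(y)$. Monotonicity of this operator gives $a+b\le0$. This proves (2), and hence (c).

In the last assertion, sufficiency follows from Proposition 2.2 and what we have proved. For necessity we adapt the resolvent argument of [2, Proposition 4.1]. Let $F$ be maximal monotone, let $x=\sum_i\lambda_ix_i$, and define $x_\mu,x_\mu^*$ as above with $K=C$. For $y^*\in A^F(y)$, monotonicity gives
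$$\|x-x_\mu\|^2\le\mu\langle y^*,y-x_\mu\rangle+\|x-x_\mu\|\,\|y-x\|.$$
Hence $(x_\mu)$ is bounded as $\mu\downarrow0$, and $\limsup_{\mu\downarrow0}\|x-x_\mu\|\le\operatorname{dist}(x,D(A^F))$.

Along some sequence $\mu\downarrow0$, the points $x_\mu$ converge weakly to a point $u$ of the closed convex set $\overline{D(A^F)}$. Since $\limsup\|x-x_\mu\|\le\|x-u\|$, local uniform convexity makes the convergence strong. By (i), $F(x_\mu,x)$ is bounded above along this sequence, so (12) gives $u=x$. Using (i) again,
$$\sum_i\lambda_iF(x,x_i)\ge\limsup\sum_i\lambda_iF(x_\mu,x_i)\ge\limsup\langle x_\mu^*,x-x_\mu\rangle\ge0.\qquad\square$$

Triangles cannot be replaced by segments, and the continuity assumptions cannot be reduced to hemicontinuity.

**Example 4.5** On $C=\mathbb R^2$ let $F(x,y)=\varphi(y-x)$, where $\varphi(u,v)=u^3/(u^2+v^2)$ and $\varphi(0,0)=0$. Then $F$ is continuous and monotone. Since $\varphi$ is linear on each line through $0$, inequality (1) holds for $n=2$, and the restriction of $F$ to every segment is maximal monotone. However, $\varphi$ is odd and not linear, so $A^F$ has empty graph [2, Example 2.2].

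Next, let $X$ be infinite-dimensional and $F(x,y)=\ell(y-x)$ on $C=X$, with $\ell$ a discontinuous linear functional. This bifunction is monotone, hemicontinuous, and maximal monotone on every polytope. Again $A^F$ has empty graph.

A monotone bifunction lying above a maximal monotone one is maximal monotone [2]. The following example shows that Corollary 4.2 cannot be reduced to the convex case by this observation.

**Example 4.6** Let $X=\ell_2$ and $C=\{x:x_k\ge0,\ \sum_kx_k\le1\}$. For $s,t\ge0$ put
$$\varphi_k(t)=2^{-k}e^{-2^kt},\qquad b_k(s,t)=\varphi_k(t)-\varphi_k(s)-\varphi_k'(s)(t-s).$$
Then $0\le b_k(s,t)\le|t-s|$, and $b_k(s,\cdot)$ is 1-Lipschitz. The function $f(x)=\sum_k\varphi_k(x_k)$ is continuous on $C$. Define
$$F(x,y)=f(y)-f(x)-\sup_kb_k(x_k,y_k).$$
This bifunction is monotone, continuous in $y$ and u.s.c. in $x$. Replacing the supremum by the sum gives
$$F(x,y)\ge\sum_k\varphi_k'(x_k)(y_k-x_k).$$
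The right side is affine in $y$ and vanishes at $x$. So $F$ is diagonally convex, and Corollary 4.2 applies.

On the other hand, the unit vectors $e_k$ converge weakly to $0$, while $F(0,e_k)=-1$. Every convex l.s.c. minorant of $F(0,\cdot)$ is therefore at most $-1$ at $0$. Hence no bifunction below $F$ satisfies the assumptions of [2, Proposition 3.1].

## 5 Domains with nonempty relative interior

For closed convex $C$, the condition used by Boţ and Grad [6] means that $C$ has nonempty interior in its closed affine hull. Convexity of $F(x,\cdot)$ can be removed in this setting too. Here a convex hull argument works at interior points; compare [6, Theorem 14].

**Proposition 5.1** *Let $X$ be any Banach space, and let $C$ be closed and convex, with nonempty interior in its closed affine hull. Assume (3). Then $F$ is maximal monotone in each of the following cases:*

1) *$F$ satisfies the three-point inequality and is upper hemicontinuous in the first variable;*

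2) *$F$ is diagonally convex and BO-maximal monotone.*

*Proof* After translating and passing to a closed subspace, we may assume $\operatorname{int}C\ne\emptyset$. In both cases $F$ is diagonally convex and $T^F=A^F$ is monotone, by Section 2 and the proof of Corollary 4.3.

Fix $x\in\operatorname{int}C$. For $y\in C$, let $\phi(y)$ be the infimum of $\sum_i\lambda_iF(x,y_i)$ over all convex combinations $y=\sum_i\lambda_iy_i$ in $C$. Then $\phi$ is convex, $\phi\le F(x,\cdot)$ and $\phi(x)=0$. As $x$ is interior, $\phi$ is finite on $C$.

By (3), $\phi$ lies below the finite l.s.c. function $-\overline F(\cdot,x)$. Baire's theorem shows that $\phi$ is bounded above on a nonempty open set. Hence it is continuous on $\operatorname{int}C$, and it has a subgradient at $x$. This subgradient belongs to $A^F(x)$. Thus $\operatorname{int}C\subseteq D(A^F)$.

Let $T$ be a maximal monotone extension of $A^F$, and let $N_C$ be the normal cone operator of $C$. In any Banach space, the sum of two maximal monotone operators is maximal if the interiors of both domains have a common point [16]. So $T+N_C$ is a maximal monotone extension of $A^F$ with domain in $C$.

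Take $x^*\in(T+N_C)(x)$, $y\in C$ and $c\in\operatorname{int}C$. For $s,t\in(0,1)$ put $w=(1-s)y+sc$ and $x_t=x+t(w-x)$. Then $x_t\in\operatorname{int}C$, so there is $x_t^*\in A^F(x_t)$. By monotonicity,
$$(1-t)\langle x^*,w-x\rangle\le\langle x_t^*,w-x_t\rangle\le(1-s)F(x_t,y)+sF(x_t,c).$$
Let $t\downarrow0$ and then $s\downarrow0$. Since $\overline F$ is finite on $C\times C$, we obtain $\langle x^*,y-x\rangle\le\overline F(x,y)$. Hence $x^*\in T^F(x)=A^F(x)$, and $A^F=T+N_C$ is maximal monotone. □
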